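# Blackwell-Optimal Control of Switched Boolean Control Networks with Real Costs: A Randomized Graph-Theoretical Approach with Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns infinite-horizon optimal control of a switched Boolean control network with $N$ states, $M$ input values and $z$ subsystems. Gao, Sun, Xiang, Qin and Lee compute a state-feedback law of minimum average cost for one initial state in $O(zMN^2)$ arithmetic operations. We compute a Blackwell-optimal law in $(zMN)^{3/2+o(1)}$ operations. Such a law minimizes, from every feasible initial state, both the average cost and the discounted cost for all discount factors close to 1. The stage costs are arbitrary real numbers, arithmetic has unit cost, and the algorithm is randomized and succeeds with high probability. The new bound is polynomially smaller whenever $zM\le N^{1-\Omega(1)}$. We first reduce the problem to nested minimum-mean cycle problems. We then solve all of these together, charging the work to the transitions and connections that they eliminate.

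## I. Introduction

Boolean networks were introduced by Kauffman [2] as models of gene regulation. External inputs turn them into Boolean control networks, and a choice among several update rules gives a switched Boolean control network (SBCN). The semi-tensor product [3] puts these systems in algebraic form.

Infinite-horizon optimal control (IHOC) with average cost has been treated by cycle enumeration [4], value iteration [5], policy iteration [6] and a Floyd-like method [7]. The work closest to ours is that of Gao et al. [1]. They reduce the problem to a minimum-mean cycle (MMC) in the *optimal state transition graph* (OSTG), and Karp's algorithm [8] then gives the bound $O(zMN^2)$.

Two limitations remain. The bound is quadratic in the exponentially large number $N$. Also, the average cost ignores the transient, which may be the expensive part of an intervention.

The classical remedy for the second limitation is Blackwell optimality [9]. It is the top of Veinott's hierarchy [10], whose first two levels are average and bias optimality. The hierarchy has about $N$ levels, however, so treating them in turn worsens the first limitation. One can instead run a discounted algorithm such as [11] over rational functions [12], or at an explicit discount factor near 1 [13], [14]. The former makes each operation expensive, and the latter needs integer costs of known size.

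This paper addresses both limitations. Its contributions are the following.

1. For arbitrary real costs, a randomized algorithm finds all Blackwell-optimal actions in $(zMN)^{3/2+o(1)}$ unit-cost operations, with high probability (Theorem 1). For fixed $z$ and $M$, this replaces the $N^2$ of [1] by $N^{3/2+o(1)}$, with a stronger conclusion under the same assumptions on the network.
2. The problem is reduced to nested MMC problems of small depth, followed by shortest-path problems (Theorem 2).
3. Nested MMC problems are solved with high probability in almost-linear time each, apart from one additive term shared by all of them (Theorem 3).

Section II gives preliminaries, and Section III states the problem and the main theorem. Section IV studies the OSTG, and Section V develops the algorithm. Section VI compares it with existing methods, and Section VII concludes.

## II. Preliminaries

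### A. Notations

Let $\mathbb F=\mathbb R(\gamma)$ and $\varepsilon=1-\gamma$. For $f\in\mathbb F$, let $[f]_k$ be the coefficient of $\varepsilon^k$ in its Laurent series. Let $\operatorname{ord}f$ be the least $k$ with $[f]_k\neq0$, with $\operatorname{ord}0=\infty$. We write $f>0$ if this first coefficient is positive.

The degree of $f$ is the larger of the degrees of its numerator and denominator. It is subadditive under the four arithmetic operations, and $\operatorname{ord}f\le\deg f$ for $f\ne0$.

Time counts exact arithmetic operations, comparisons and ordinary bookkeeping. A size parameter $Q>N$, which we may assume large, is fixed in Section IV. The notation $\tilde O$ hides powers of $\log Q$. "With high probability" means with probability at least $1-Q^{-C}$ for any fixed $C$.

### B. Algebraic Form of SBCNs

Consider $n$ Boolean variables, $m$ Boolean inputs and $z$ subsystems. Put $N=2^n$ and $M=2^m$, and let $\Delta_k$ be the set of columns of the identity matrix $I_k$. The dynamics are

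$$x(t+1)=L_{\sigma(t)}\ltimes u(t)\ltimes x(t),\tag{1}$$

where $x(t)\in\Delta_N$, $u(t)\in\Delta_M$ and $\sigma(t)\in\{1,\dots,z\}$. As in [1], a successor state or a stage cost is looked up in constant time.

### C. Graph, Path, and Cycle

The number of edges of a graph $H$ is $|H|$. Paths and cycles are directed. A *route* is a walk that may traverse edges in either direction.

The *net length* $\ell(Z)$ of a route is its number of forward steps minus its number of backward steps. For real weights $c$, the sum $c(Z)$ is signed in the same way. For a real function $\pi$ on the vertices and an edge $e=(v,v')$, put $\partial\pi(e)=\pi(v')-\pi(v)$.

Spanning trees ignore directions. The *fundamental route* $Z_e$ of a non-tree edge $e$ traverses $e$ forward and returns through the tree. If the graph has a cycle, then $\ell(Z_e)\neq0$ for some $e$, because net length is linear on the cycle space.

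The *critical graph* of a weighted graph is the union of its MMCs.

We use the following results.

- **(F1)** [16] Single-source shortest paths with real weights and no negative cycle can be computed by a Las Vegas algorithm in $|H|^{1+o(1)}$ time, with high probability.
- **(F2)** [17] In a connected undirected multigraph with positive lengths, a spanning tree of polylogarithmic average stretch can be found in $\tilde O(|H|)$ time. The stretch of an edge is the tree distance between its ends divided by its length.
- **(F3)** [18] For a capacitated undirected graph on $h$ vertices, probabilities $p_e$ with the following property can be computed in $\tilde O(|H|)$ time. Keep each edge independently with probability $p_e$ and divide its capacity by $p_e$. With high probability, $O(h\log Q)$ edges remain and every cut is preserved within a factor 2.
- **(F4)** [19] A cycle of minimum cost-to-time ratio in a simple digraph on $h$ vertices, with real costs and positive times, can be found in $\tilde O(h^3)$ time.
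- **(F5)** [20] A simple undirected graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.
- **(F6)** [21] A polynomial of degree $h$ in $\gamma$ can be rewritten in powers of $\varepsilon$ in $\tilde O(h)$ time, using fast polynomial multiplication.

Let $\mu^*$ be the minimum cycle mean of $(H,c)$. By (F1), any $\lambda$ can be compared with $\mu^*$ in $|H|Q^{o(1)}$ time, with high probability. Run the algorithm on $c-\lambda$ from an added source, $O(\log Q)$ times with a time limit, and check the outputs. If $\lambda\le\mu^*$, this yields $d$ with $c-\lambda+\partial d\ge0$. Otherwise no such $d$ exists. Moreover, $\lambda=\mu^*$ exactly when the edges with $c-\lambda+\partial d=0$ contain a cycle.

## III. Problem Formulation

Let $g(x,u,\sigma)$ be a real stage cost. A trajectory of (1) is *admissible* if $x(t)\in C_x$, $u(t)\in C_u(x(t))$ and $\sigma(t)\in C_\sigma(x(t))$ for all $t$, for given constraint sets. A state is *feasible* if an infinite admissible trajectory starts there. Write $g_t$ for the cost at time $t$.

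**Problem 1** ([1]). Given a feasible $x_0$, minimize $J=\lim_{T\to\infty}\frac1T\sum_{t<T}g_t$ over the admissible trajectories from $x_0$.

**Problem 2.** Find a feedback law $u=K_ux$, $\sigma=K_\sigma x$ that minimizes $J_\gamma=\sum_{t\ge0}\gamma^tg_t$ over all admissible trajectories, from every feasible state and for every $\gamma$ in some interval $(\gamma_0,1)$.

Such a law exists [9] and is called *Blackwell optimal*.

**Proposition 1.** A solution of Problem 2 solves Problem 1 for every feasible $x_0$.

*Proof.* Whenever $J$ exists, the Abelian theorem gives $(1-\gamma)J_\gamma\to J$ as $\gamma\uparrow1$. Under a feedback law the costs are eventually periodic, so $J$ exists. Multiply the optimality inequality by $1-\gamma$ and pass to the limit. ∎

**Theorem 1.** For arbitrary real stage costs, a randomized algorithm solves Problem 2, with high probability, in

$$O(zMN)+\min\{zMN,N^2\}^{3/2+o(1)}$$

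unit-cost operations. It also finds, at every feasible state, all actions used by Blackwell-optimal laws.

## IV. The OSTG and the Order of a Subgraph

### A. Construction of the OSTG

We build the OSTG $G=(V,E,w)$ of [1] on all of $C_x$. It has an edge $(v,v')$ if an admissible action moves $v$ to $v'$, and $w(v,v')$ is the least cost of such an action. We repeatedly remove vertices without successors, which leaves exactly the feasible states. This takes $O(zMN)$ time. Put

$$Q=|E|+N+1=O(\min\{zMN,N^2\}).$$

A *potential* is a map $U$ from the vertices to $\mathbb F$. Its *residual* on $e=(v,v')$ is

$$r_U(e)=w(e)+\gamma U(v')-U(v).$$

Along an infinite path $e_0,e_1,\dots$ from $v$, telescoping gives

$$\sum_t\gamma^tw(e_t)=U(v)+\sum_t\gamma^tr_U(e_t).\tag{2}$$

Let $U^*$ be the discounted cost of a Blackwell-optimal law. The Bellman equation gives $r_{U^*}\ge0$. Call $e$ *tight* if $r_{U^*}(e)=0$. By (2), a law solves Problem 2 exactly when it takes a cheapest action of a tight edge at every vertex. Our task is therefore to find all tight edges.

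We also need an extension $G^+$ of $G$, defined from vertex-disjoint simple cycles $C$ with base vertices $v_C$. Add a sink $\omega$ with a loop of weight 0. For each $C$, add an *exit edge* $(v_C,\omega)$ whose weight is the discounted cost of repeating $C$ forever from $v_C$. This weight is a polynomial of degree less than $|C|$ divided by $1-\gamma^{|C|}$.

An exit edge has *size* $|C|$, and every other edge has size 1. The total size of $G^+$ is at most $Q$.

Let $Z$ be a route from $v$ to $v'$. If a step starts after a prefix of net length $h$, give it the coefficient $\gamma^h$ when it is forward and $-\gamma^{h-1}$ when it is backward. Let $P_Z$ be the resulting combination of the weights $w(e)$. Telescoping gives

$$P_Z+\gamma^{\ell(Z)}U(v')-U(v)=\sum_{e\in Z}\pm\gamma^{h_e}r_U(e),\tag{3}$$

with the same coefficients on the right. If $Z$ has total size $s$, clearing denominators shows that $\deg P_Z=O(s)$.

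### B. The Order of a Subgraph

**Definition 1.** A *region* is a weakly connected subgraph $H$ of $G$ or $G^+$ that contains a cycle. Its *order* is

$$\operatorname{ord}H=\sup_U\min_{e\in H}\operatorname{ord}r_U(e).$$

A *frame* $B$ of $H$ consists of a spanning tree and one further edge $e$ with $\ell(Z_e)\neq0$.

The choice $U=0$ shows that $\operatorname{ord}H\ge-1$. By (3), exactly one potential $U_B$ on $H$ has zero residual on all of $B$. If $k=\operatorname{ord}H$ is finite, we call $c=[r_{U_B}]_k$ the *leading weights* of the frame.

**Lemma 1.** Let $B$ be a frame of a region $H$.

1. The potential $U_B$ attains $\operatorname{ord}H$.
2. The leading weights $c,c'$ of two frames satisfy $c'=c-\lambda+\partial\pi$ for some real $\lambda$ and $\pi$.
3. If $c-\mu+\partial d=0$ on a region $H'\subseteq H$, for real $\mu$ and $d$, then $\operatorname{ord}H'>\operatorname{ord}H$.

*Proof.* Suppose all residuals of $U$ on $H$ have order at least $k$, and put $D=U_B-U$. On each frame edge, $D(v)-\gamma D(v')=r_U(e)$. Summing around the closed route of the frame shows that $(1-\gamma^\ell)D(v)$ has order at least $k$ at its base vertex, where $\ell\ne0$. Hence $\operatorname{ord}D\ge k-1$ there, and then at every vertex.

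It follows that $D(v)-D(v')=r_U(e)-\varepsilon D(v')$ has order at least $k$ on frame edges. By connectivity, all differences of values of $D$ have order at least $k$. For every edge of $H$,

$$r_{U_B}(e)=r_U(e)+D(v')-D(v)-\varepsilon D(v'),$$

so this residual has order at least $k$ too. This proves 1. It also proves 2, with $\pi=[D]_k$ and the constant $\lambda=[D]_{k-1}$.

For 3, let $k=\operatorname{ord}H$ and use the potential $U_B+\varepsilon^{k-1}\mu+\varepsilon^kd$. ∎

Writing out $U_B$ may take quadratic time. The next lemma avoids this.

**Lemma 2.** The order of a region of total size $s$ can be computed in $\tilde O(s)$ time. If it is finite, the leading weights of some frame can be computed in the same time.

*Proof.* Subdivide each exit edge into unit edges and apply (F2). This gives a spanning tree $T$ of the region whose fundamental routes have total size $\tilde O(s)$.

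List the non-tree edges with nonzero net length as $e_1,\dots,e_h$, with their tails $v_i$ in preorder. Put $\ell_i=\ell(Z_{e_i})$, and let $S_i$ be the tree route from $v_i$ to $v_{i+1}$. The routes $S_i$ have total size at most $2s$. Take $B=T+e_1$ and $r=r_{U_B}$.

If $\ell(Z_e)=0$, then (3) gives $r(e)=P_{Z_e}$. For the other edges, put $y_i=\varepsilon r(e_i)/(1-\gamma^{\ell_i})$. Then $y_1=0$ and $\operatorname{ord}y_i=\operatorname{ord}r(e_i)$. By (3),

$$f_i:=\varepsilon\left(P_{S_i}+\gamma^{\ell(S_i)}\frac{P_{Z_{e_{i+1}}}}{1-\gamma^{\ell_{i+1}}}-\frac{P_{Z_{e_i}}}{1-\gamma^{\ell_i}}\right)=\gamma^{\ell(S_i)}y_{i+1}-y_i.$$

Thus the order $k$ of the region is the least order among the $f_i$ and the $P_{Z_e}$ with $\ell(Z_e)=0$. Furthermore,

$$c(e_j)=\ell_j\sum_{i<j}[f_i]_k.$$

Each route used here contains at most two exit edges. A numerator and a denominator of each function can therefore be formed in time nearly linear in the sizes of its routes. Their degrees sum to $\tilde O(s)$, so (F6) gives all orders and leading coefficients in the stated time. ∎

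The connection between the depth of Veinott's hierarchy and the multiplicity of the root 1 is used in [13]. We apply it to short routes inside the graph.

**Lemma 3.** If regions $H_1\supseteq\dots\supseteq H_R$ have strictly increasing finite orders, then $R=O(\sqrt Q\log Q)$.

*Proof.* Assume $R\ge\sqrt Q$. Extend a frame of $H_R$ successively to frames of $H_{R-1},\dots,H_1$ by attaching tree edges. Their potentials are restrictions of one potential $U$. By Lemma 1, each $H_i$ has an edge $e_i$ with

$$\operatorname{ord}r_U(e_i)=\operatorname{ord}H_i\ge i-2.$$

Among the edges with $i>R/2$, choose a set $Y$ of at least $R/4$ edges, each of size at most $4Q/R$.

Let $t=\lfloor\alpha R/\log Q\rfloor$ for a small constant $\alpha>0$. Cut an Euler tour of the tree of the largest frame into $t$ equal arcs, and classify vertices by their first visit. Two vertices in one class are joined by a tree route of size at most $2Q/t$.

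View $Y$ as an undirected multigraph on the $t$ classes. While $3t$ edges remain, it has a subgraph of minimum degree at least 3, and hence a circuit with $O(\log Q)$ edges. For small $\alpha$, we can thus extract $t+1$ edge-disjoint circuits. Two of them visit the same class.

Complete these two circuits by tree routes to closed routes $Z,Z'$ based at a common vertex. Both have size $O(Q\log^2Q/R)$. If $\ell(Z)=0$, put $f=P_Z$, and proceed likewise if $\ell(Z')=0$. Otherwise put

$$f=\varepsilon\left(\frac{P_Z}{1-\gamma^{\ell(Z)}}-\frac{P_{Z'}}{1-\gamma^{\ell(Z')}}\right).$$

By (3), $f$ is a nonempty sum of residuals of distinct edges of $Y$, each multiplied by a function of order 0. These residuals have distinct orders, so $f\neq0$. Therefore

$$R/2-2\le\operatorname{ord}f\le\deg f=O(Q\log^2Q/R).\qquad∎$$

### C. An Illustrative Example

Suppose two three-step paths lead from $x_0$ to a fixed point of cost 0, with stage costs $(1,0,1)$ and $(0,2,0)$. Both solve Problem 1, and they even have the same total cost. Their discounted costs differ by $(1-\gamma)^2$, so only the second is Blackwell optimal. This graph has order 2, and Lemma 2 passes directly to that coefficient.

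## V. Solving IHOC Using the OSTG

### A. Solution Based on Nested Minimum-Mean Cycles

**Algorithm 1.**

1. Let $\mathcal H$ be the family of strong components of $G$ that contain a cycle.
2. While some $H\in\mathcal H$ has finite order, compute leading weights $c$. Replace $H$ by the strong components of the critical graph of $(H,c)$.
3. Choose one simple cycle in each member of $\mathcal H$, form $G^+$, and set $H=G^+$.
4. While $H$ has finite order, compute leading weights $c$. Let $\mu$ be the value of $c$ on the loop at $\omega$, and let $d(v)$ be the distance from $v$ to $\omega$ under $c-\mu$. Keep only the edges with $c-\mu+\partial d=0$.
5. Return the edges of $G$ that remain in $H$.

**Theorem 2.** Algorithm 1 returns exactly the tight edges. The replacements in Step 2 have depth $\tilde O(\sqrt Q)$, and Step 4 has $\tilde O(\sqrt Q)$ iterations.

*Proof.* We first show that Step 2 preserves every simple cycle $C$ of tight edges. Let $C\subseteq H$, $v\in C$ and $k=\operatorname{ord}H$. By (2), a path in $H$ from $v$ that eventually repeats a cycle $C'$ costs

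$$U_B(v)+\varepsilon^{k-1}c(C')/|C'|+O(\varepsilon^k).$$

Every cycle of $H$ is reachable from $v$, and repeating $C$ is optimal. Hence $C$ is an MMC for $c$ and survives. Each replacement raises the order by Lemma 1, so Lemma 3 bounds the depth.

Now put $U^*(\omega)=0$. Exit edges have nonnegative residual, because their weights are costs of actual trajectories. We claim that every vertex reaches $\omega$ through tight edges.

Every vertex reaches, through tight edges, a vertex $v$ on a tight cycle. This cycle lies in a final member of $\mathcal H$. That member has infinite order, so by (2) all its infinite paths from $v$ have the same cost $U^*(v)$. In particular, it is optimal to move to the base vertex of its chosen cycle and repeat that cycle. The edges used and the corresponding exit edge are then tight, which proves the claim.

The tight edges of $G^+$ therefore contain a frame $B^*$ formed by the loop and a spanning tree directed toward $\omega$. Its potential is $U^*$.

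Suppose that $H$ in Step 4 contains all tight edges and has order $k$. By Lemma 1,

$$0\le[r_{U^*}]_k=c-\lambda+\partial\pi\quad\text{on }H,$$

with equality on $B^*$. The loop gives $\lambda=\mu$. Thus $c-\mu$ has no negative cycle, and the tree gives $d=\pi-\pi(\omega)$. The iteration keeps exactly the edges with $[r_{U^*}]_k=0$, which include all tight edges.

Lemmas 1 and 3 again bound the number of iterations. At termination, Lemma 1 applied to $B^*$ shows that every edge of $H$ is tight. ∎

### B. Eliminating Edges

It remains to implement Step 2. Call each computation of a critical graph a *query*.

Fix a query $(H,c)$ with minimum cycle mean $\mu^*$. For the analysis only, fix $\pi^*$ such that the *slack*

$$a=c-\mu^*+\partial\pi^*$$

is nonnegative. It vanishes on critical edges. We maintain a subgraph $K$, initially $H$, that contains all critical edges and in which every edge lies on a cycle.

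The first lemma follows the edge-fixing principle of Tardos [22].

**Lemma 4.** Given $\lambda\le\mu^*$, in $|K|Q^{o(1)}$ time we can shrink $K$ so that every remaining edge satisfies $a(e)\le Q^{-5}(\mu^*-\lambda)$. If $\lambda=\mu^*$, this is detected and the query is finished.

*Proof.* Compute $d$ with $c-\lambda+\partial d\ge0$. Let $b$ be the least number such that the edges of reduced weight at most $b$ contain a cycle. Then

$$b/Q\le\mu^*-\lambda\le b.$$

If $b=0$, the critical graph consists of the cycles of zero reduced weight.

Otherwise, $O(\log Q)$ bisections give $\lambda'\le\mu^*\le\lambda'+\eta$, where $\eta=b/Q^8$. Compute nonnegative reduced weights for $c-\lambda'$. Delete the edges of reduced weight above $Q\eta$, and then the edges on no cycle.

A simple MMC has total reduced weight at most $Q\eta$, so it survives. Each surviving edge lies on a simple cycle of total reduced weight at most $Q^2\eta$. The total slack of that cycle is no larger, and $Q^2\eta\le Q^{-5}(\mu^*-\lambda)$. ∎

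We need values of $\lambda$ that are accurate even when some slacks are enormous. One source is a random tree that is little affected by any small set of edges. Its construction is essentially due to Räcke [23] and Mądry [24]. We prove the form needed here.

Given a spanning forest $T$ and an edge set $F$, call an edge *spoiled* if it belongs to $F$ or its ends lie in different components of $T-F$.

**Lemma 5.** There is an integer $\beta=Q^{o(1)}$ such that a spanning forest $T$ of $K$ with the following property can be sampled in $|K|Q^{o(1)}$ time. For every fixed $F$, with probability at least $1/2$, at most $\beta|F|$ edges are spoiled.

*Proof.* We treat components separately and allow positive capacities $b(e)$, initially 1. Let the graph have $h$ edges, and put $\theta=\lceil2^{\sqrt{\log Q}}\rceil$. If $h\le\theta$, a maximum-capacity spanning tree spoils capacity at most $\theta b(F)$. Assume $h>\theta$.

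The *load* of a tree edge $f$ is the total capacity of the edges whose tree routes contain $f$. Put $\rho(f)=\operatorname{load}(f)/b(f)$, and put $\rho=0$ off the tree.

Start with weights $q(e)=1$ and repeat the following $\theta$ times. Give $e$ the length $(q(e)/\|q\|_1+1/h)/b(e)$ and the multiplicity $\lceil hq(e)/\|q\|_1+1\rceil$. There are at most $3h$ copies in all, so (F2) gives a tree with

$$\sum_f\rho(f)\left(\frac{q(f)}{\|q\|_1}+\frac1h\right)\le\alpha,\qquad\alpha=\tilde O(1).$$

At most $\alpha h/\theta$ edges are *heavy*, meaning that $\rho(f)>\theta$. Multiply $q(f)$ by $1+\rho(f)/\theta$ for every other edge.

At the end, $\|q\|_1\le h\exp(\alpha)$. Choose one of the $\theta$ trees uniformly. Since $1+s\ge2^s$ on $[0,1]$, every edge satisfies

$$\mathbb E\big[\rho(f)\mathbf 1_{f\text{ not heavy}}\big]\le\log_2h+2\alpha.\tag{4}$$

Take as *roots* the ends of the heavy edges, one arbitrary vertex, and the branch vertices of the subtree spanned by these. There are $O(\alpha h/\theta)$ roots. On each tree route between consecutive roots, delete an edge of least load. The resulting forest $\Phi$ has no heavy edge and has one root in each component.

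For $f\in\Phi$, let $W_f$ be the set of vertices below $f$. The tree edges with exactly one end in $W_f$ are $f$ and at most one deleted edge, whose load is no larger. The cut around $W_f$ therefore has capacity at most $2\operatorname{load}(f)$.

Let $F'$ be the union of $F$ and these cuts over all $f\in F\cap\Phi$. By (4), $\mathbb E\,b(F')=\tilde O(b(F))$. Contract $\Phi$, sparsify by (F3), and recursively obtain a tree $T'$. Return $T=\Phi\cup T'$.

An edge outside $F'$ with both ends in one component of $\Phi$ is unspoiled. If it joins two components, each end reaches its root without meeting $F$. The same holds for the edges of $T'-F'$. Hence an edge outside $F'$ is spoiled only if it joins different components of $T'-F'$.

The total capacity of such edges is half a sum of cut capacities. It is thus at most twice the capacity spoiled by $F'$ in the recursive instance. Sparsification also preserves the expected capacity of $F'$. Apart from the negligible event that a sparsification fails, each level therefore loses a factor $\tilde O(1)$ in expectation.

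Each level divides the number of edges by $\theta/\tilde O(1)$, so there are $O(\sqrt{\log Q})$ levels. The total loss is $Q^{o(1)}$, and Markov's inequality finishes the proof. ∎

**Definition 2.** A *marking* of a graph is an edge set $S$ such that every closed route avoiding $S$ has net length 0.

Subgraphs inherit markings. Initially no member of $\mathcal H$ carries one. The next step either deletes many edges or finishes the query, and its only expensive case produces a small marking.

**Lemma 6.** There is a step that, with probability at least $1/2$, finishes the query or deletes at least $\sqrt{|H|}$ edges of $K$. It takes $|H|Q^{o(1)}$ time, except in one case. In that case it takes $|H|^{3/2}Q^{o(1)}$ time, finishes the query, and gives the critical graph a marking with at most $|H|^{1/2}Q^{o(1)}$ edges.

*Proof.* Put $p=\lceil\sqrt{|H|}\rceil$ and $j=\beta p$, and sample $T$ by Lemma 5. Let $\lambda_1$ be a median of the ratios $c(Z_e)/\ell(Z_e)$ with nonzero denominator.

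Put $y(e)=c(Z_e)-\lambda_1\ell(Z_e)$ off $T$ and $y=0$ on $T$. Then $y=c-\lambda_1+\partial\pi$ for some $\pi$, and all these values follow from prefix sums on $T$. Let $S$ consist of the $3j$ edges of largest $|y|$, and let $\xi$ be the maximum of $|y|$ outside $S$.

For the analysis, let $F$ consist of the $p$ edges of $K$ of largest slack, and let $\tau$ be the largest slack outside $F$. In both definitions, take all edges if there are too few, and let an empty maximum be 0.

With probability at least $1/2$, at most $j$ edges are spoiled. We claim that in this event

$$\xi\le2Q^2\tau.\tag{5}$$

An unspoiled non-tree edge satisfies $|c(Z_e)-\mu^*\ell(Z_e)|\le Q\tau$. If more than $2j$ ratios were formed, most are within $Q\tau$ of $\mu^*$, and so is $\lambda_1$. Every unspoiled edge then has $|y|\le2Q^2\tau$. If at most $2j$ ratios were formed, all but $3j$ edges have $|y|\le Q\tau$. This proves (5).

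The minimum cycle mean of $y$ is $\delta=\mu^*-\lambda_1$. Two comparisons distinguish the following cases.

*Case 1: $|\delta|\le2Q\xi$.* Apply Lemma 4 with $\lambda=\lambda_1-2Q\xi$. Under (5), $\mu^*-\lambda\le8Q^3\tau$. If $\tau=0$, the query is finished. Otherwise every surviving slack is less than $\tau$, so all $p$ edges of $F$ are deleted.

*Case 2: $|\delta|>2Q\xi$.* A cycle in $K-S$ has $y$-mean in $[-\xi,\xi]$. Thus every MMC meets $S$, and $K-S$ is acyclic if $\delta>0$.

The $y$-weights of two simple paths in $K-S$ differ by less than $|\delta|$. A shortest path for $y-\delta$ therefore has the fewest edges if $\delta<0$ and the most edges if $\delta>0$, with ties broken by least $y$-weight. Only the sign of $\delta$ is needed to find it. From one source, breadth-first search or a topological pass does so in $O(|K|)$ time.

Form an auxiliary graph on the node set $S$. Its arc from $e$ to $f$ represents $e$ followed by such a shortest path to the tail of $f$, if one exists. The cost of the arc is its $y$-weight, and its time is its number of edges.

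Auxiliary cycles represent closed walks of $K$, so their ratios are at least $\delta$. Cutting an MMC at its edges in $S$ shows that $\delta$ is attained. By (F4), we obtain $\mu^*$ in $\tilde O(j|K|+j^3)$ time, and Lemma 4 finishes the query.

Finally, let $Z$ be a simple closed route in the critical graph that avoids $S$. Its edges have zero slack, so $y(Z)=\delta\ell(Z)$. Since $|y(Z)|\le Q\xi<|\delta|$, we get $\ell(Z)=0$. Hence $S$ is a marking of the critical graph. ∎

Once a marking is known, we measure progress by connections between marked edges. Let $S$ be the set of marked edges still in $K$. Then $K-S$ is acyclic, and its paths between two given vertices all have the same number of edges.

**Definition 3.** The *link graph* $\Gamma$ has two nodes for each $e\in S$: a node $e^-$ for its tail and a node $e^+$ for its head. It has a *link* $e^+f^-$ if $K-S$ has a path, possibly empty, from the head of $e$ to the tail of $f$.

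The length, weight and slack of a link are those of such a path of least $c$-weight. This path also has the least slack, because all candidates have the same length. The *connectivity* $\kappa$ of a link is the largest number of internally disjoint undirected paths between its ends in $\Gamma$.

As $K$ shrinks, links can disappear but cannot appear. Within a query, their slacks cannot decrease.

**Lemma 7.** Put $A=2\lceil\log_22Q\rceil$. If $K$ has a marking, there is a step taking $|K|Q^{o(1)}$ time that, with probability at least $1/2$, does one of the following:

- it finishes the query;
- it deletes a marked edge;
- it destroys links with $\sum1/\kappa\ge1/(2A)$, where $\kappa$ is measured before the step.

*Proof.* The step samples links without constructing $\Gamma$, and derives from them a lower bound on $\mu^*$.

*Sampling.* We use Borůvka phases, starting from singleton clusters. In a phase, each cluster $X$ with a nonempty set $N(X)$ of outside neighbours picks a uniform node $t\in N(X)$. It then picks a uniform neighbour $s\in X$ of $t$. Clusters merge along the chosen links. After at most $A/2$ phases, the chosen links connect every component of $\Gamma$.

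Fix a link $st$ with $s\in X$ and $t\notin X$, and let $t$ have $h$ neighbours in $X$. Every path from $s$ to $t$ first leaves $X$ either at $t$ or at another node of $N(X)$. Therefore

$$\kappa(st)\le h+|N(X)|-1\le h|N(X)|.$$

So $X$ picks this link with probability at most $1/\kappa(st)$. Over all phases, the link is picked with probability at most $A/\kappa(st)$.

A phase takes $\tilde O(|K|)$ time by a variant of Cohen's least-element method [25]. Order the nodes of $\Gamma$ randomly. At each vertex $v$ of $K-S$, store the first node $f^-$ reachable from $v$, and the first reachable such node in a different cluster. Store the least path weight to each of them.

The first reachable node outside any given cluster is one of these two. A node stored at $v$ is also stored at every vertex on a path from $v$ to it. Hence one reverse topological pass computes all entries, and a symmetric pass handles the nodes $e^+$.

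Every node now knows its first neighbour outside its own cluster. Each cluster takes the first of these as $t$. The neighbours of $t$ in the cluster are exactly the nodes that proposed it.

*The lower bound.* Form a digraph from the sampled links $e^+\to f^-$ and the arcs $e^-\to e^+$ representing the marked edges. Let $\tau$ be the largest slack of its arcs.

Every edge of $K$ lies on a cycle, so every $e^+$ picked a link in the first phase. The digraph therefore has a cycle. Let $\lambda_1$ be its weight divided by its length. Marked edges and links alternate on it, so

$$0\le\lambda_1-\mu^*\le2\tau.$$

Choose $\pi$ so that the reduced weight $c-\lambda_1\ell+\partial\pi$ vanishes on a spanning forest of this digraph. Let $\nu\ge0$ be the least number such that all marked edges and all links of $\Gamma$, sampled or not, have reduced weight at least $-\nu$. One topological pass through $K-S$ computes $\nu$.

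A cycle of $K$ with $h$ marked edges has $(c-\lambda_1)$-weight at least $-2h\nu$. Thus $\lambda=\lambda_1-2\nu$ satisfies $\lambda\le\mu^*$.

The reduced weight of an arc or link equals

$$a-(\lambda_1-\mu^*)\ell+\partial(\pi-\pi^*).$$

Across a forest arc, $\pi-\pi^*$ therefore changes by at most $3Q\tau$. The ends of any link or marked edge are joined by at most $2Q$ forest arcs. It follows that $\nu\le7Q^2\tau$ and $\mu^*-\lambda\le14Q^2\tau$.

Apply Lemma 4 with this $\lambda$. If $\tau=0$, the query is finished. Otherwise every surviving simple path has slack at most $14\tau/Q^2<\tau$. All marked edges and links of slack at least $\tau$ then disappear.

*Progress.* List the links by decreasing slack. Let $F$ be the shortest prefix with $\sum1/\kappa\ge1/(2A)$. It exists, because the links at one node already contribute at least 1.

With probability at least $1/2$, no link of $F$ other than the last is sampled. In this event, either $\tau=0$, or a marked edge has slack $\tau>0$, or every link of $F$ has slack at least $\tau>0$. These are the three stated outcomes. ∎

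### C. Efficient Algorithm Design

**Algorithm 2.** To answer a query $(H,c)$, set $K=H$. Until the query is finished, repeat the step of Lemma 7 if $H$ carries a marking, and the step of Lemma 6 otherwise. The resulting components inherit any marking.

**Theorem 3.** With high probability, Algorithm 2 answers all queries of Step 2 in total time

$$Q^{3/2+o(1)}+Q^{o(1)}\sum_{\text{queries}}|H|.$$

*Proof.* Call a step *successful* if it has an outcome promised by its lemma. Each step uses fresh randomness. With high probability, there are never more than $O(\log Q)$ unsuccessful steps in a row. It therefore suffices to count successful steps. Apart from Case 2 of Lemma 6, the steps that finish queries contribute the second term.

In Case 1 of Lemma 6, any other successful step costs $|H|Q^{o(1)}$ and deletes at least $\sqrt{|H|}$ edges. This is at most $Q^{1/2+o(1)}$ per edge. Deleted edges never return during Step 2, so these steps cost $Q^{3/2+o(1)}$ in all.

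Now let $H_0$ be a graph on which Case 2 occurs. All its descendants carry markings, so the graphs $H_0$ are edge-disjoint. Case 2 itself costs $|H_0|^{3/2}Q^{o(1)}$ and produces a marking $S$ with $|S|\le|H_0|^{1/2}Q^{o(1)}$.

Consider all later queries on descendants of $H_0$. When a link disappears, charge it $1/\kappa$, measured at the start of that step.

The links charged with $\kappa\le k$ contain no $(k+1)$-connected subgraph. Otherwise, the first link of that subgraph to disappear would have had $\kappa\ge k+1$. The link graph has at most $2|S|$ nodes, so (F5) shows that there are fewer than $4k|S|$ such links. Summing over powers of two $k$ bounds the total charge by $O(|S|\log Q)$.

By Lemma 7, these queries contain only $\tilde O(|S|)$ successful steps that do not finish a query. They cost $|H_0|^{3/2}Q^{o(1)}$ together. Summing over the disjoint graphs $H_0$ completes the proof. ∎

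*Time Complexity Analysis (proof of Theorem 1).* Building the OSTG takes $O(zMN)$ time.

The graphs at one depth of Step 2 are disjoint, so Theorem 2 gives $\sum|H|=\tilde O(Q^{3/2})$. By Lemma 2 and Theorem 3, Step 2 takes $Q^{3/2+o(1)}$ time.

Step 4 has $\tilde O(\sqrt Q)$ iterations. Each takes $Q^{1+o(1)}$ time by Lemma 2 and (F1). Only polynomially many randomized subroutines are called, so all of them succeed with high probability.

By Theorem 2, the output is the set of tight edges. One more scan of the actions lists the cheapest actions of these edges. Placing any one of them in the column of $K_u$ and $K_\sigma$ for each feasible state solves Problem 2. ∎

## VI. Comparison with Existing Methods

Table I states the bounds for a graph with $N$ vertices and $zMN$ edges. Here $W$ bounds the absolute values of integer costs. The fourth and fifth rows are obtained by combining the cited works.

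**Table I. Time complexity comparison**

| Method | Criterion | Costs | Time |
|---|---|---|---|
| Gao et al. [1] | Average | Real | $O(zMN^2)$ |
| Scaling [15], randomized | Average | Integer | $\tilde O(zMN\log W)$ |
| Madani et al. [11] | One fixed discount | Real | $O(zMN^2)$ |
| Level by level [8], [10] | Blackwell | Real | $O(zMN^3)$ |
| Explicit discount [11], [13] | Blackwell | Integer | $O(zMN^2)$ operations on long numbers |
| Proposed, randomized | Blackwell | Real | $(zMN)^{3/2+o(1)}$ |

Up to subpolynomial factors, the proposed method saves a factor $\sqrt{N/(zM)}$ over [1]. The saving is largest for networks with few inputs and subsystems, which is the regime emphasized there. It vanishes when $zM$ is of order $N$, and then only the stronger optimality remains.

If the costs are short integers and only the average cost matters, scaling is faster. Our bound counts exact arithmetic operations, and we make no claim about bit complexity or practical running time.

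## VII. Conclusion

For SBCNs with arbitrary real costs, a Blackwell-optimal feedback law can be computed with high probability in $(zMN)^{3/2+o(1)}$ unit-cost operations. This law solves the average-cost problem from all feasible states at once, although the time is still exponential in the number of Boolean variables. The exponent $3/2$ arises twice, from the depth of the nested problems and from the amortized cost of solving them. Lowering it by this approach would require improving both.
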